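# Tight Bounds for Grey-Box Checking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A grey box is the product of a known automaton with $m$ states and an unknown automaton with at most $n$ states over $k$ letters, where only the product can be tested. Elkind, Genest, Peled and Qu showed that $2^{O(kn\log n)}$ tests suffice to learn it and that $2^{\Omega(kn)}$ can be necessary. We close this gap, and determine the logarithm of the worst-case number of tests up to an absolute constant factor for all $n,k\ge2$ and all $m\geq 1$. For every fixed alphabet we also find the leading constant: as $n$ and $m$ grow, the logarithm is $(1+o(1))\,n\min\{m\log k,(k-1)\log n\}$. Thus a known component with about $(k-1)\log_k n$ states already makes the enumeration of all candidate automata asymptotically optimal in the exponent.

## 1 Introduction

A component without a model can be verified by learning its behavior from tests, as in black box checking [13]. Often the component cannot be detached from its surroundings. Even if the surroundings are fully known, they restrict the sequences that reach the component, and so change the cost of learning it. Elkind, Genest, Peled and Qu [8] formalized this as testing the product of a known *white box* with $m$ states and an unknown *black box* with at most $n$ states, over $k$ letters.

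Two general methods are available. One treats the product as a black box with $nm$ states, and needs $k^{nm}$ tests up to a polynomial factor [14, 6]. The other, which is the main result of [8, Proposition 6], eliminates the candidates for the black box one by one, using $2^{O(kn\log n)}$ tests. The same paper proves a lower bound of $2^{\Omega(kn)}$, with a white box of $O(nk^2)$ states. For a fixed alphabet this is $2^{\Omega(n)}$, a bound that holds without any white box. It leaves open whether the factor $\log n$ is needed, and how the cost depends on $m$.

In this paper we answer both questions. Let $Q(n,m,k)$ be the worst-case number of tests, and put
$$\Phi(n,m,k)=n\cdot\min\Big\{m\log k,\ r\log\frac{nk}{r}\Big\},\qquad r=\min\{m,k-1\}.\tag{1}$$
We prove that $\log Q=\Theta(\Phi)$ for all $n,k\ge 2$ and $m\ge1$, with absolute constants. In particular, $2^{\Omega(kn\log n)}$ tests are needed as soon as $m\ge k(1+\log_k n)$. For large alphabets, $\Phi$ can be of lower order than the exponents of both methods above. For instance, with $n$ fixed and $m=\lfloor k/\log k\rfloor$, it is $\Theta(k\log\log k/\log k)$ instead of $\Theta(k)$. For fixed $k\ge 2$, and more generally for $k=n^{o(1)}$ or $k=o(m)$, we prove the sharp estimate
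$$\log Q(n,m,k)=(1+o(1))\,n\cdot\min\{m\log k,\ (k-1)\log n\}\qquad(n,m\to\infty).$$
The lower bounds also hold for randomized algorithms, and for the easier task of deciding whether the black box ever blocks the white box.

Our lower bounds build on the combination locks of Moore [12] and on the idea in [8] of letting the white box force one test through many hidden choices. In [8] the hidden data is a set of letters at each state, which gives $O(kn)$ bits. We hide the targets of the transitions, and make the test spell the name of each target as it is reached. The sharp constant requires a second construction, in which the same letters serve both to spell names and to move between states. Our upper bounds combine the elimination method of [8] with an algorithm of Angluin [4].

Later work has developed the subject in other directions. Abel and Reineke [1] and Berthon et al. [5] use a known context to reduce the number of equivalence queries. Laumen, Snel and Vaandrager [11] learn minimal separating automata, again with a teacher who supplies counterexamples. Closer to our setting, Larrauri and Bloem [10] construct complete test suites for Mealy machines under input restrictions. Their bounds are optimal in the sense that a one-state context gives back the black box bounds. It is also known that a shortest word in the intersection of two automata can have length $nm-1$ [2, 3], but this limits the length of tests and not their number. We know of no earlier improvement of the lower bound of [8].

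## 2 Preliminaries

We fix an alphabet $\Sigma$ of size $k\ge2$. Logarithms are to base 2 unless a base is shown.

An *automaton* $\mathcal A$ has a finite set of states, an initial state, and a deterministic, possibly partial, transition function. A word is *executable* if it labels a path from the initial state. The language $\mathcal L(\mathcal A)$ is the set of executable words. The product $\mathcal B\times\mathcal W$ executes a letter when both factors do, so its language is $\mathcal L(\mathcal B)\cap\mathcal L(\mathcal W)$. A component that ignores some letters is modeled by adding self-loops, which does not change its size.

A *test* resets the system, submits a word, and returns its longest executable prefix. Our algorithms only use whether the whole word is executable.

## 3 Two Learning Procedures

We recall two known procedures, with proofs, in the form needed later.

### 3.1 Learning from Access Sequences

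A *cover* of an automaton is a finite set of words that contains $\epsilon$ and, for each reachable state, a word leading to it. It may also contain words that are not executable.

**Proposition 1** (Angluin [4]). *Given a cover $X$ of an unknown automaton with at most $S$ states, its language can be learned with at most $(k+1)S|X|$ tests, each of length at most $S+\max_{x\in X}|x|$.*

*Proof.* Maintain a set $E$ of suffixes, initially $\{\epsilon\}$. The *row* of $u\in X\cup X\Sigma$ records which words of $uE$ are executable. Suppose two executable words $x,x'\in X$ have equal rows, but exactly one of $xaw,x'aw$ is executable for some $a\in\Sigma$ and $w\in E$. Then add $aw$ to $E$, and repeat.

Each addition increases the number of distinct rows of executable words of $X$. Words reaching the same state have equal rows, so there are at most $S-1$ additions. Hence $|E|\le S$ and all suffixes have length less than $S$.

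At the end, take these rows as states, and the row of $\epsilon$ as initial state. Put an $a$-transition from the row of $x$ to the row of $xa$ whenever $xa$ is executable. The target is a state because $X$ is a cover, and the stopping condition makes the definition independent of $x$. The map from reachable states to their rows preserves the initial state, the enabled letters and the transitions. The two languages are therefore equal. □

### 3.2 Eliminating Candidates

**Proposition 2** (cf. [8, Proposition 6]). *Given $M$ automata with at most $S$ states each, one of which has the unknown language, that language can be learned with at most $M-1$ tests of length less than $2S$.*

*Proof.* While two inequivalent candidates remain, test a shortest word on which they differ and discard the wrong one. The two candidates and a common rejecting sink form a complete automaton with at most $2S+1$ states. In such an automaton, inequivalent states are separated by a word of length at most $2S-1$ [12]. □

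## 4 The Model

An algorithm receives $n$ and a white box $\mathcal W$. It adaptively tests $\mathcal B\times\mathcal W$, where $\mathcal B$ is unknown and has at most $n$ states, and must output an automaton for $\mathcal L(\mathcal B\times\mathcal W)$. Let $Q(n,m,k)$ be the least number of tests with which a deterministic algorithm does this for all such $\mathcal B$ and all $\mathcal W$ with at most $m$ states. Our main result is the following.

**Theorem 1.** *Let $\Phi$ be as in (1).*

*(a) There are absolute constants $c,C>0$ such that, for all $n,k\ge2$ and $m\ge1$,*
$$c\,\Phi\le\log Q(n,m,k)\le C\,\Phi .$$

*(b) If $n,m\to\infty$ and $\min\{\log k/\log n,\ k/m\}\to0$, in particular if $k\geq 2$ is fixed, then*
$$\log Q(n,m,k)=(1+o(1))\,n\cdot\min\{m\log k,\ (k-1)\log n\}.$$

*The upper bounds use tests of length less than $2nm$. The lower bounds hold already for deciding whether $\mathcal L(\mathcal B\times\mathcal W)=\mathcal L(\mathcal W)$. Up to a factor 3 in the number of tests, they also hold for randomized algorithms with error probability at most $1/3$.*

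## 5 The Cost of Testing a Grey Product

### 5.1 Lower Bounds

Fix a white box $\mathcal W$. A *key* of $\mathcal B$ is a word of $\mathcal L(\mathcal W)\setminus\mathcal L(\mathcal B)$ whose proper prefixes all lie in $\mathcal L(\mathcal B)$. We call $\mathcal B$ a *lock* if it has exactly one key. Let $K=K(n,m,k)$ be the largest number of locks with at most $n$ states whose keys, for a common white box with at most $m$ states, are distinct and of equal length.

**Proposition 3.** *Deciding whether $\mathcal L(\mathcal B\times\mathcal W)=\mathcal L(\mathcal W)$ takes at least $K$ tests in the worst case, and at least $K/3$ for a randomized algorithm with error at most $1/3$. In particular, $Q\ge K$.*

*Proof.* Let $\mathcal B_0$ be the one-state automaton that executes every word. The answer is yes for $\mathcal B_0$ and no for each lock. A test distinguishes a lock from $\mathcal B_0$ only if it begins with the key of that lock, so it distinguishes at most one of the $K$ locks from $\mathcal B_0$.

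Consider an algorithm making at most $t$ tests. For each setting of its coins, its run on all but at most $t$ locks is the same as its run on $\mathcal B_0$. A deterministic algorithm thus needs $t\ge K$. A randomized one answers yes on a uniformly chosen lock with probability at least $2/3-t/K$, so it needs $t\ge K/3$. □

Both of our constructions use the following device. Let $Z$ be a set of $z$ *names*, let $N$ be a positive multiple of $z$, and put $U=Z\times\{1,\dots,N/z\}$. The name of $u\in U$ is its first coordinate. Let $T$ be a finite set of *types*, and let $\tau_1,\tau_2,\dots$ run through $T$ repeatedly in a fixed cyclic order.

A *schedule* is a sequence $v_1,\dots,v_R$ in $U$, with $R=|T|N$, such that the pairs $(\tau_t,v_t)$ list each element of $T\times U$ once. The steps of each type can independently carry any concatenation of $N/z$ permutations of $Z$ as their names. So schedules give at least $2^{|T|N\eta(z)}$ distinct sequences of names, where
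$$\eta(z)=\frac{\log z!}{z}\ \ge\ \max\Big\{\frac12\log z,\ \log z-2\Big\}.\tag{2}$$

In the black boxes below, the *trap* is a state with a self-loop on every letter. The run on a key never enters the trap.

**Proposition 4.** *Let $p,s\ge1$ and $q,d\ge0$ be integers, and put $z=q^d$, with $0^0=1$. Suppose that*
$$q+ps\le k,\qquad p(d+1)\le m,\qquad 1\le z<n.$$
*Let $N$ be the largest multiple of $z$ less than $n$. Then $N\ge\max\{n/2,\,n-z\}$ and*
$$\log K\ge pN\,(\log s+\eta(z)).$$

*Proof.* The bound on $N$ follows from $N\ge z$ and $N\ge n-z$.

Choose disjoint subalphabets $\Gamma,A_1,\dots,A_p$ with $|\Gamma|=q$ and $|A_i|=s$. The white box is a cycle of $p(d+1)$ states that executes the prefixes of the words in $(\Gamma^dA_1\Gamma^dA_2\cdots\Gamma^dA_p)^*$.

Take $Z=\Gamma^d$ and $T=\{1,\dots,p\}$, in the natural order with $\tau_1=1$. Choose a schedule $v_1,\dots,v_R$ and letters $a_t\in A_{\tau_t}$. The states of the black box are the elements of $U$ and the trap, and $v_1$ is initial. Its transitions are as follows.

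- If $d\ge1$, the letter $\gamma_1$ leads from $(\gamma_1\gamma_2\cdots\gamma_d,\,b)$ to $(\gamma_2\cdots\gamma_d\gamma_1,\,b)$.
- For $t<R$, the letter $a_t$ leads from $v_t$ to $v_{t+1}$.
- The letter $a_R$ is not enabled at $v_R$.
- All other pairs of a state and a letter lead to the trap.

These rules do not conflict, because the subalphabets are disjoint and the pairs $(\tau_t,v_t)$ are distinct.

From $v_t$, the only word of $\Gamma^d$ that avoids the trap is the name of $v_t$, and it returns to $v_t$. The only letter of $A_{\tau_t}$ that does not then lead to the trap is $a_t$. By induction on $t$, the unique key is
$$\mathrm{name}(v_1)\,a_1\,\mathrm{name}(v_2)\,a_2\cdots\mathrm{name}(v_R)\,a_R .$$
All these keys have length $R(d+1)$, and at least $s^{R}2^{R\eta(z)}$ of them are distinct. □

### 5.2 A Sharp Lower Bound for Fixed Alphabets

Proposition 4 divides the alphabet between spelling names and moving to hidden targets. For fixed $k$, this loses a constant factor in the exponent. We now use every letter for both purposes. After a hidden move, the black box will demand a password, and the white box will allow passwords only at designated places. Everywhere else, a hidden move is as useless to the tester as a move to the trap.

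**Proposition 5.** *For every fixed $k\ge2$, as $n,m\to\infty$,*
$$\log K\ge(1-o(1))\,n\cdot\min\{m\log k,\ (k-1)\log n\}.$$

*Proof.* Write $\Sigma=\{0,\dots,k-1\}$, with addition modulo $k$. Fix an integer $g\ge3$, and put $h=g^2$ and $\ell=g^3$. The integers $D,N\ge1$ will be chosen at the end. Positions in words are numbered from 0.

*Labels.* A *label* is a word of length $\ell$ made of $g^2$ pieces of length $g$, where the first piece is $0^g$ and every other piece begins with $01$. This is a prefix-synchronized code in the spirit of Gilbert [9]. The set $\Lambda$ of labels satisfies
$$\log|\Lambda|=(1-2/g)(1-1/g^2)\,\ell\log k.\tag{3}$$
For $0\le i<\ell$, let $F_i$ be the set of words of length $2\ell$ that occur in a concatenation of labels, starting at position $i$ of a label. We need two facts.

(i) No concatenation of labels contains $1^g$. Indeed, every piece begins with 0.

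(ii) The sets $F_i$ are pairwise disjoint. In a concatenation of labels, the word $0^g1$ occurs exactly at positions $1,\dots,g+1$ of each label, since every other 1 has another 1 among the $g$ preceding letters. A word of $F_i$ contains a whole label, and hence an occurrence of $0^g1$. Any such occurrence determines $i$.

*The white box.* For $1\le j<k$, define the *password*
$$P_j=j\,0\,1^{2h}\,0 .$$
Define also
$$H=\big((\Sigma^g\setminus\{1^g\})\,\Sigma^{h-g}\big)^{gD}.$$
The words of $H$ have length $D\ell$. They label the paths from entry to exit of an acyclic automaton that we call a *corridor*. The corridor stores the current position. Inside each of the $gD$ restricted windows of length $g$, it also stores whether the window has contained only 1s so far. So it has at most $(1+1/g)D\ell+1$ states.

The set of types is $T=\{0,\dots,\ell-1\}\times\{1,\dots,k-1\}$, in any fixed cyclic order. The white box has a *start state* for each type, and that of $\tau_1$ is initial. From the start state of type $(i,j)$ it reads a *round*
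$$x\,y\,f\,a\,P_j,\tag{4}$$
where $x$ is a prefix of length $i$ of a label, $y\in H$, $f\in F_{i'}$ for some $i'$, and $a\in\Sigma$. This round ends in the start state of the type that follows $(i',j)$. By (ii), that type is well defined.

To implement this, we use one corridor for each $j$, shared by all $i$. For each type $(i,j)$, a prefix tree reads $x$, and its leaves are identified with the entry of corridor $j$. If $i=0$, the start state is that entry. At the exit of corridor $j$, another prefix tree reads $faP_j$, and its leaves are identified with the appropriate start states. The white box thus forgets $i$ in the corridor and recovers an offset from $f$. It is deterministic and has at most
$$(k-1)(1+1/g)D\ell+C_0\tag{5}$$
states, where $C_0$ depends only on $k$ and $g$.

Each word of $\mathcal L(\mathcal W)$ is a prefix of a sequence of rounds. We have a third fact.

(iii) Every occurrence of a password in a word of $\mathcal L(\mathcal W)$ is the password that ends one of its rounds.

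To see this, note that any $h+g-1$ consecutive letters of $y$ contain a whole restricted window. So a run of 1s in $y$ has length at most $h+g-2$. By (i), a run of 1s in $xyfaj$ has length at most
$$(g-1)+(h+g-2)+(g-1)+2<2h.$$
This part of the round is followed by 0, and the preceding round, if any, ends in 0. Hence $1^{2h}$ occurs only at the places shown in (4), which proves (iii).

*The black boxes.* Take $Z=\Lambda^D$, so that $z=|\Lambda|^D$. Let $\rho$ be the permutation of $U$ that rotates names:
$$\rho(\lambda_1\lambda_2\cdots\lambda_D,\,b)=(\lambda_2\cdots\lambda_D\lambda_1,\,b).$$
Write $\lambda(u)$ for the first label in the name of $u$. Given a schedule $v_1,\dots,v_R$, put $v_{R+1}=\bot$ and define
$$J(\tau_t,\rho^2v_t)=v_{t+1}\qquad(1\le t\le R).$$
Since $\rho$ is a permutation, this defines $J$ exactly once on each element of $T\times U$.

The black box has the trap and two further kinds of states.

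- For each $v\in U\cup\{\bot\}$ and $1\le j<k$, there is a *guard* $G(v,j)$. It is a chain of $2h+3$ states that expects the successive letters of $P_j$. An unexpected letter leads to the trap. The last expected letter leads to the state $(v,0)$ if $v\in U$, and is not enabled if $v=\bot$.
- For each $u\in U$ and $0\le i<\ell$, there is a *track state* $(u,i)$. The letter $\lambda(u)_i$ leads to $(u,i+1)$, or to $(\rho u,0)$ if $i=\ell-1$. For $1\le j<k$, the letter $\lambda(u)_i+j$ leads to the first state of $G(J((i,j),u),j)$. We call this a *jump of difference $j$*.

The initial state is $(v_1,0)$. The number of states is
$$N\ell+(N+1)(k-1)(2h+3)+1.\tag{6}$$

*A key exists.* Let $\sigma(u)$ be the infinite repetition of the name of $u$. It is the word read from $(u,0)$ when no jump is made. For $\tau_t=(i,j)$, let $w_t$ consist of the first $i+(D+2)\ell$ letters of $\sigma(v_t)$, then the next letter of $\sigma(v_t)$ increased by $j$, and then $P_j$.

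The word $w_t$ has the form (4). Its part $y$ lies in $H$ by (i), and its part $f$ lies in $F_i$. So it takes the white box from the start state of $\tau_t$ to that of $\tau_{t+1}$.

In the black box, $w_t$ leads from $(v_t,0)$ to $(\rho^{D+2}v_t,i)=(\rho^2v_t,i)$ and then jumps into $G(v_{t+1},j)$. It ends in $(v_{t+1},0)$ if $t<R$. If $t=R$, exactly its last letter is refused. Thus $w_1\cdots w_R$ is a key.

*The key is unique.* Let $w$ be any key. Its run avoids the trap, and its final letter completes the password of a guard $G(\bot,j)$, since no other transitions are missing. So each jump of difference $j$ is immediately followed in $w$ by all of $P_j$. By (iii), that jump is the letter $a$ of a round whose password is $P_j$.

Suppose $w$ begins with $w_1\cdots w_{t-1}$, where $t\le R$. After this prefix, the black box is in $(v_t,0)$ and the white box is in the start state of $\tau_t=(i,j)$. There is a later jump, because the run ends in a guard. Up to the first such jump, $w$ follows $\sigma(v_t)$.

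By (i), $\sigma(v_t)$ contains no password, so this jump cannot belong to a round after the $t$-th. It is therefore the letter $a$ of round $t$. It comes after exactly $i+(D+2)\ell$ letters of that round, and has difference $j$. Hence $w$ begins with $w_1\cdots w_t$. By induction $w$ begins with the key $w_1\cdots w_R$, and so equals it.

*Counting.* The length of $w_t$ depends only on $\tau_t$, and $w_t$ begins with the name of $v_t$. So the keys have equal length, and different sequences of names give different keys. By (2),
$$\log K\ge(k-1)\,\ell N\,(\log z-2),\tag{7}$$
provided that (5) is at most $m$ and (6) is at most $n$.

Choose $D$ maximal such that (5) is at most $m$ and $z\le n/\log n$. As $n,m\to\infty$ with $k,g$ fixed, we have $D\to\infty$, and (3) gives
$$\log z\ge(1-o(1))\,\frac{(1-2/g)(1-1/g^2)}{1+1/g}\,\min\Big\{\frac{m\log k}{k-1},\ \log n\Big\}.$$
Let $N$ be the largest multiple of $z$ such that (6) is at most $n$. Since $z=o(n)$,
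$$\ell N=(1-o(1))\,\frac{g^3}{g^3+(k-1)(2g^2+3)}\;n .$$
Substitute both estimates in (7). The two factors that depend on $g$ tend to 1 as $g$ grows. Since $g$ was arbitrary, the proposition follows. □

### 5.3 A Matching Algorithm

The algorithm uses whichever of three procedures has the best bound for the given parameters. For large alphabets, the saving comes from the fact that a shortest access sequence uses only a few of the transitions of the black box.

**Proposition 6.** *For all $n,k\ge2$ and $m\ge1$,*
$$\log Q(n,m,k)\le\big(1+O(1/\log n)\big)\,\Phi,$$
*with an absolute implied constant. Tests of length less than $2nm$ suffice.*

*Proof.* The product has at most $nm$ states. So the words of length less than $nm$ form a cover, of size at most $k^{nm}$. By Proposition 1,
$$\log Q\le nm\log k+\log((k+1)nm)=\big(1+O(1/\log n)\big)\,nm\log k .$$

It remains to prove the same bound for the other term of (1), namely $\Psi=nr\log(nk/r)$. We have $\Psi\ge nr\log n$, and also $\Psi\ge n(r+\log(k/r))\ge n\log k$. So it suffices to show that
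$$\log Q\le\Psi+O(nr+\log k).\tag{8}$$

First suppose $m<k$, so that $r=m$. Order words by length and then lexicographically. List all automata $\mathcal B'$ on the states $\{1,\dots,n\}$, with initial state 1 and fewer than $nm$ transitions. For each reachable state of each $\mathcal B'\times\mathcal W$, put the least word leading to it into a set $X$. This needs no tests, and all these words have length less than $nm$.

We claim that $X$ is a cover of $\mathcal B\times\mathcal W$. We may assume that $\mathcal B$ has states $\{1,\dots,n\}$ and initial state 1. Let $x$ be the least word leading to a given reachable state of the product. Then $|x|<nm$. Keep only the transitions of $\mathcal B$ used by $x$, obtaining a listed automaton $\mathcal B'$. In $\mathcal B'\times\mathcal W$, the word $x$ still leads to the given state, and no smaller word does. Hence $x\in X$, as claimed.

Moreover,
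$$|X|\le nm\sum_{t\le nm}\binom{nk}{t}n^t\le nm\,\Big(\frac{e\,nk}{m}\Big)^{nm}.$$
Proposition 1 now gives (8).

Now suppose $m\ge k$, so that $r=k-1$. We count the automata with at most $n$ states, all reachable, by the usual breadth-first encoding (see [7] for such counts). Number the states in order of discovery. Mark each pair of a state and a letter as *missing*, *new* or *old*, according to whether its transition is absent, discovers a state, or leads to a state already discovered. Pad the list of marks to length $nk$ with the mark *missing*.

With $n'\le n$ states, exactly $n'-1$ pairs are new, so at most $(k-1)n+1$ are old. The marks and the targets of the old pairs determine the automaton up to isomorphism. There are thus at most $3^{nk}n^{(k-1)n+1}$ candidates. Apply Proposition 2 to their products with $\mathcal W$. Since $k\le2r$, this gives $\log Q\le nr\log n+O(nr)$, which implies (8).

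In all three cases, the bound on the length of the tests follows from Proposition 1 or 2 with $S=nm$. □

*Remark 1.* The length bound stated in [8, Proposition 6] is $nm$, but a factor close to 2 is needed already for $m=1$. Let $\mathcal W$ execute every word. Take $a$-cycles of lengths $n-1$ and $n$, each with a $b$-loop at the state reached by $a^{n-2}$. The shortest word that distinguishes them is $a^{2n-3}b$.

### 5.4 Proof of Theorem 1

By Propositions 3 and 6, it remains to bound $K$ from below.

*Part (a).* We have $\Phi\le\Phi_1+\Phi_2$, where
$$\Phi_1=nr\log(k/r),\qquad\Phi_2=n\min\{m\log k,\ r\log n\}.$$

Apply Proposition 4 with $q=d=0$, $p=\lceil r/2\rceil$ and $s=\lfloor k/p\rfloor$. Since $p\le k/2$, we have $s\ge2$, and so $s^2\ge s+1>k/p\ge k/r$. Therefore
$$\log K\ge\max\{nr/4,\ \Phi_1/8\}.\tag{9}$$

It remains to show that $\log K=\Omega(\Phi_2)$. This follows from (9) if $n=2$, when $\Phi_2\le nr$, and if $m=1$, when $\Phi_2\le\Phi_1$.

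Suppose $k\in\{2,3\}$. Proposition 5 gives an absolute constant $t_0$ such that $\log K\ge\Phi_2/2$ whenever $n,m\ge t_0$. If $\min\{n,m\}<t_0$, then $\Phi_2\le2t_0n$, and (9) applies.

Finally, suppose $n\ge3$, $m\ge2$ and $k\ge4$. Apply Proposition 4 with $s=1$ and
$$q=\min\{n-1,\lfloor k/2\rfloor\},\quad d=\min\{m-1,\lfloor\log_q(n-1)\rfloor\},\quad p=\min\Big\{\Big\lfloor\frac m{d+1}\Big\rfloor,\Big\lfloor\frac k2\Big\rfloor\Big\}.$$
Here $q\ge2$ and $d,p\ge1$. By (2), we obtain $\log K\ge\frac14\,npd\log q$. There are two cases.

- If $p=\lfloor m/(d+1)\rfloor$, then $pd\ge m/4$. Also $\log q\ge\frac13\min\{\log n,\log k\}$. Hence $\log K\ge\Phi_2/48$.
- Otherwise $p=\lfloor k/2\rfloor\ge r/2$ and $d<m-1$. Then $q^{d+1}\ge n$, so $d\log q\ge\frac12\log n$. Hence $\log K\ge\Phi_2/16$.

This proves (a).

*Part (b).* Put $\Phi_0=n\min\{m\log k,(k-1)\log n\}$. Since $r\log(nk/r)\le(k-1)\log n+k$, Proposition 6 gives $\log Q\le(1+o(1))\Phi_0$.

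Every sequence of parameters that satisfies the hypothesis has a subsequence of one of the following three kinds. So it suffices to prove $\log K\ge(1-o(1))\Phi_0$ for each kind.

*Case 1: $k$ is constant.* This is Proposition 5.

*Case 2: $k\to\infty$ and $\log k=o(\log n)$.* Put
$$q=\lfloor k/\log k\rfloor,\qquad D=\lfloor\log_q(n/\log n)\rfloor,\qquad\mu=\min\{m,(k-q)D\}.$$
Then $\log q\sim\log k$, $D\to\infty$ and $D\log q\sim\log n$. Take $s=1$, $p=\lceil\mu/D\rceil$ and $d=\lfloor\mu/p\rfloor-1$. We have $p\le k-q$, $p(d+1)\le m$ and $d<D$. Since $\mu/p\ge\min\{\mu,D/2\}\to\infty$, we also have $d\to\infty$ and $pd\sim\mu$. As $q^d\le n/\log n$, Proposition 4 applies with $N\sim n$, and gives
$$\log K\ge(1-o(1))\,n\mu\log q=(1-o(1))\,\Phi_0 .$$

*Case 3: $k=o(m)$, and $\log n\le b\log k$ for a fixed positive integer $b$.* Here $k\to\infty$. Take
$$s=1,\qquad d=2b,\qquad q=\lfloor(n/\log n)^{1/d}\rfloor\le\sqrt k,\qquad p=k-q.$$
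Eventually $p(d+1)\le m$. Also $p\sim k$, $N\sim n$ and $\log z\sim\log n$. Proposition 4 gives $\log K\ge(1-o(1))\,kn\log n\ge(1-o(1))\Phi_0$. □

## 6 Conclusion

The worst-case cost of learning a grey product is $2^{\Theta(\Phi)}$ tests. For a fixed alphabet and growing $n$ and $m$, the exponent has two regimes, which meet at $m\sim(k-1)\log_kn$. Below this threshold, it is asymptotically optimal to ignore the structure of the white box. Above it, it is asymptotically optimal to enumerate the black boxes up to isomorphism, at a cost of $n^{(k-1+o(1))n}$ tests.

Theorem 1(b) does not cover bounded $m$, or alphabets with both $k\ge n^{\Omega(1)}$ and $k=\Omega(m)$. In those ranges, Theorem 1 gives the order of the exponent but not its leading constant.
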